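# Optimal Mean Delay of *K*-Exponential Backoff in Non-Persistent CSMA with Memoryless Sensing and Short Propagation Delay

Claude

*Autonomous unpublished manuscript*

*Abstract* — We determine how far the mean delay of buffered non-persistent CSMA can be reduced by tuning the retransmission factor $q$ and the cutoff phase $K$. The $n$ queues are analyzed jointly, with no independence assumption. Nodes sense the channel at geometric intervals whose mean is one packet time. Fix any input rate $\lambda<1$, and let the normalized propagation delay $a$ be small enough for this $\lambda$. For large $n$, the least mean delay over all $q$ and $K$ is $n^{1-\Theta(\ln(1/a)/\ln\ln n)}$, with implied constants depending only on $\lambda$. For $\exp(-(\ln n)^{1/3})\le q\le(\ln n)^{-150}$, the best cutoff gives delay $n^{1-(1+o(1))\ln(1/a)/\ln(1/q)}$, where the $o(1)$ vanishes as $n\to\infty$ and then $a\to0$. The underlying lower bounds hold for every $a$ and every sensing rate. In particular, every fixed $q$ gives a delay at least linear in $n$.

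## I. INTRODUCTION

Carrier Sense Multiple Access (CSMA) lets many nodes share a channel with little waste when the propagation delay is short. Kleinrock and Tobagi [1] showed that the throughput of the non-persistent protocol approaches one as this delay vanishes, and they later studied its stability for a finite population [2]. The time that a packet waits depends also on how collided packets are rescheduled.

Wong, Yin and Lee [3] analyzed *K*-Exponential Backoff, in which a head-of-line (HOL) packet that has collided $i$ times is sent with probability $q^{\min(i,K)}$. Treating the buffers as independent queues, they obtained for $K=\infty$ a bounded delay region of $q$ that survives as $n\to\infty$. For Aloha, Dai and Lee [4] used the same approximation. They found a delay linear in $n$ for $K=1$, and a delay independent of $n$ for $K=\infty$ if the network stays at its desired operating point. They proposed intermediate cutoffs as a compromise between delay and robustness.

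Exact results suggest that this operating point does not last. With an infinite population, binary exponential backoff is unstable at every rate [5], and so is every backoff protocol [6]. With $n$ queues, superlinear polynomial backoff is stable at every rate below one [7]. Raghavan and Upfal [8] proved that a class of protocols including backoff has delay $\Omega(n)$ once the rate is large enough. Logarithmic [8] and constant [9] delays have been attained by protocols that are not backoff rules. Combes, Mathieu and Bonald [10] showed that the independence assumption can also mislead for saturated nodes. These results do not give the best delay available within the family of [3].

This paper finds that delay, up to a constant factor in the saving in the exponent, at every input rate below one when $a$ is small. Two effects determine it. A transmission collides with probability of order $a$ or more, and stability requires the backoff to reach probabilities near $1/n$. This costs a delay of about $n\,a^{\ln n/\ln(1/q)}$, which favors a large $q$. But if $1/q$ is below a small power of $\ln n$, a burst of arrivals can start a jam that fills half of the nodes. The best $q$ is therefore a negative power of $\ln n$.

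Most of the work lies in attaining the first bound, because a stationary mean depends on recovery from every congested state. The main tool is a maximum principle for the contention in successive phases, applied both to nodes and to queued packets.

Section II gives the model and Section III the lower bounds. Sections IV and V prove the upper bound. Section VI combines them, and Section VII concludes.

## II. MARKOV CHAIN OF THE BUFFERED NETWORK

A slot consists of $M=1/a$ mini-slots, where $M$ is an integer. In each mini-slot, each node independently receives a packet with probability $a\lambda/n$ and stores it in an infinite FIFO buffer. The *phase* of a nonempty node is the number of collisions of its HOL packet, capped at $K$.

A nonempty node senses each mini-slot with probability $\nu$. If it finds the channel idle, it transmits with probability $q^i$, where $i$ is its phase. The channel is then occupied for the next $M$ mini-slots. A transmission succeeds if no other begins in the same mini-slot.

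Geometric sensing intervals are used in [2]. In [3], a node instead waits exactly one slot after a busy indication, and otherwise senses again at once. We replace that rule by the memoryless one, with $\nu=a$ corresponding to a mean wait of one slot. We make no claim about deterministic waits.

An *epoch* is a mini-slot in which the channel would be sensed idle. At each epoch the nonempty nodes transmit independently, with probability $p_i=\nu q^i$ in phase $i$. We write $p_v$ for the probability of node $v$, and call the epoch *busy* if some node transmits. *Step* $t$ runs from epoch $t$ to epoch $t+1$. It lasts $M+1$ mini-slots after a busy epoch and one otherwise. Its arrivals are added after the successful packet, if any, has been removed.

The queue lengths $Q_v$ and the phases form a Markov chain over the epochs. Let $x_i$ be the sum of $p_v$ over phase $i$, let $G=\sum_i x_i$, and let $c$ be the conditional probability that the epoch is busy. Then:

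- a step brings $\lambda(a+c)$ packets on average;
- a transmission of $v$ collides with probability at most $c$, and at least $\max\{c-p_v,\,1-e^{p_v-G}\}$;
- a collision occurs with probability at most $cG$, and a success with probability at most $Ge^{1-G}$.

Let $D$ be the stationary mean delay in slots, with $D=\infty$ if there is no stationary distribution. Let $\bar N$ and $\bar Q$ be the stationary means, at an epoch, of the number of nonempty nodes and of the total backlog $Q$. Little's law gives

$$\frac{\bar N}{M+1}\le\lambda D\le(M+1)(\bar Q+2).\tag{1}$$

## III. LOWER BOUNDS ON MEAN DELAY

**Theorem 1.** *Fix $\lambda\in(0,1)$, $a$, and $\nu\in(0,1]$. There are a constant $A$ depending only on $\lambda$, and constants $\beta,C>0$, such that for all large $n$, all $q\in(0,1)$ and all $K\le\infty$,*

$$D\ge\beta n\exp(-Cq^{-A}),\tag{2}$$

$$D\ge\beta n(\ln n)^{-2}\,(a\lambda/36)^{\ln n/\ln(1/q)}.\tag{3}$$

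Proof: Start the chain in a stationary distribution. Call an epoch *crowded* if at least $n/2$ nodes are nonempty. At least $n/4$ nodes then stay nonempty for $n/4$ epochs. Hence, with $T_c=\lceil16n/\lambda\rceil$,

$$\bar N\ge\Omega(n)\Pr\{\text{some epoch in }[0,T_c]\text{ is crowded}\}.\tag{4}$$

After an uncrowded epoch, some empty node receives a packet with probability at least $a\lambda/4$, and at least $\lambda/4$ if the epoch is busy. With probability at least a constant $\beta_1$, the step is *forced*: three empty nodes receive packets, and the first two transmit at the next epoch.

By thinning, we make the conditional probability of the event in use equal to its lower bound. This gives independent indicators, which we continue artificially when the epoch does not qualify. Each positive indicator is a *mark*. It designates one new HOL packet, the third one in a forced step, and carries independent geometric holding times for all phases.

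*Proof of (2).* The argument is a finite-population form of Aldous's jam [5]. Put $\mu=\lambda/4$. Choose $R=R(\lambda)$ so that $x=R\mu/32$ satisfies $x\ge1$ and $e^{-x}+xe^{1-x}\le\mu/128$. Choose an integer $d$ with $b=q^{-d}\in[4,4/q]$, and let $t_0=\lceil C'b^{2R}/\nu^2\rceil$ for a large constant $C'$. Set $A=2R$. If $t_0>\ln n$, then (2) follows from $D\ge1$, so assume otherwise.

Condition on the first $t_0$ steps being forced, which has probability $\beta_1^{t_0}$. In later steps use marks of probability $\mu$. Until crowding, a mark is lost only if its epoch is not busy or its packet succeeds. Thus each epoch without a collision loses at most one mark, and epochs $1,\dots,t_0$ lose none.

For $t>t_0$, the interval $[\sqrt t,t]$ contains $R$ numbers $h=q^{-i}/\nu$ with $i$ a multiple of $d$. Call a mark *$h$-slow* if $i\ge K$ or its holding time in phase $i$ exceeds $h/2$. This has probability at least $1/2$. While present and of age at most $h/2$, an $h$-slow packet transmits with probability at least $1/h$.

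By Chernoff bounds, each of the following fails with probability $e^{-\Omega(\mu h)}$:

- at least $\mu h/16$ $h$-slow marks have age in $(h/4,h/2]$ at epoch $t$;
- among the last $h/2$ epochs, at most $\mu h/32$ have both $G\ge x$ and no collision.

For large $C'$, these statements hold for all $t>t_0$ and the $R$ chosen values of $h$, with probability at least $3/4$. The $R$ age ranges are disjoint. By induction on $t$, each retains $\mu h/32$ slow packets, so $G(t)\ge R\mu/32=x$ until crowding.

With probability $1-o(1)$, the first $T_c$ steps produce at least $2n$ marks, and at most $n/2$ of these epochs have $G\ge x$ and no collision. Surviving marks occupy distinct nodes, so crowding occurs by $T_c$. Its probability is at least $\beta_1^{t_0}/2$, and (1) and (4) give (2).

*Proof of (3).* Let $k$ be least with $q^k\le(\ln n)^2/n$. Suppose that $K<k$. While all nodes are nonempty, each succeeds with probability at most $n^{-2}$ per epoch, less than its arrival rate. From a state with long queues, all queues then grow forever with positive probability. Such states are accessible from every state, so $D=\infty$. We may therefore assume $K\ge k$.

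Force step 0 and follow one of the two packets that collide at epoch 1. In later steps use marks of probability $\mu'=a\lambda/4$. Put $d=\lfloor1/\nu\rfloor$. Each holding time of our packet is at least $d$ with probability at least $1/e$. Given these times, a mark from the $d$ steps preceding a transmission makes its own first transmission at the same epoch with probability at least

$$1-\exp\{-\mu'(1-(1-\nu)^d)\}\ge\mu'/3 .$$

These groups of steps are disjoint. The holding time in phase $k$ exceeds $T'=\lfloor n/(2\ln^2n)\rfloor$ with probability at least $1/2$. So with probability at least $\frac12\beta_1(\mu'/9)^{k-1}$, either the packet is present at epoch $T'$ or crowding occurs by then.

Summing over the possible ages of a HOL packet, stationarity gives $\bar N\ge T'\Pr\{\text{the packet is present at }T'\}$. Together with (1), (4) and $k-1\le\ln n/\ln(1/q)$, this proves (3). □

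## IV. CONTENTION IN SUCCESSIVE PHASES

The next theorem shows that (3) is attained when $q$ is small. Its proof occupies this section and the next.

**Theorem 2.** *Fix $\lambda\in(0,1)$ and $\eta\in(0,1/10)$. Let $a$ be small enough for $\lambda$ and $\eta$, let $\nu=a$, and let $n$ be large. For every $q$ with*

$$\exp(-(\ln n)^{1/3})\le q\le(\ln n)^{-150},\tag{5}$$

*there is a cutoff $K$ for which the network is stable and $D\le n^{1-(1-6\eta)\ln(1/a)/\ln(1/q)}$.*

### A. *Parameters and Concentration*

Constants $C,C_1$ depend only on $\lambda$ and $\eta$. The symbols $O$ and $o$ refer to $n\to\infty$ with $a$ fixed. Put

$$\kappa=1-\lambda,\quad g=\kappa^2/1000,\quad g'=5g/\kappa,\quad\rho=g^2/36,\quad\ell=(\ln n)^2.$$

Let $K$ be least such that $L=1/(nq^K)\ge\rho^{-3K}$, and let $J$ be greatest such that $q^{-J}\le n/L$. Put

$$H=\lfloor1/(8p_J)\rfloor,\qquad H'=\lceil\ell^2/p_{J-1}\rceil,\qquad j_0=\lceil\eta K\rceil .$$

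From (5), $q\le\ell^{-75}$ and $J\sim K\sim\ln n/\ln(1/q)$. Both $\ell$ and $1/q$ are $e^{o(K)}$, while $e^K=n^{o(1)}$. Also,

$$L=\rho^{-(3+o(1))K},\quad p_J/p_K\le L^2/q,\quad x_K\le1/L,\quad p_j=n^{-j/K+o(1)}.$$

Phases $J,\dots,K$ are called *deep*, and $y=\sum_{i\ge J}x_i$.

Run the chain for $T=n^5$ epochs from an arbitrary state. The following statements fail with probability smaller than every power of $n$, uniformly in that state.

**C1.** *At most $\ell$ packets arrive in a step, and a node in phase $i$ transmits within $\ell/p_i$ epochs. After epoch $n^2$, $G\le\ell^3$ and an epoch has at most $\ell^4$ transmissions.*

The first sentence is a standard tail bound. It implies that a packet in phase $i<K$ became HOL within the last $2\ell/p_i$ epochs. Hence $x_i\le3\ell^2$, and the second sentence follows.

**C2.** *Let $\xi_t\in[0,b]$ be revealed in step $t$, with conditional mean $\bar\xi_t$. For every interval $I$,*

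$$\Big|\sum_I\xi_t-\sum_I\bar\xi_t\Big|\le\ell^{-1}\sum_I\bar\xi_t+b\ell^2 .$$

This is the usual martingale bound [11]: $\exp\{\pm\vartheta\sum(\xi_t-\bar\xi_t)-\vartheta^2b\sum\bar\xi_t\}$ is a supermartingale for $\vartheta=1/(b\ell)$. We apply it to polynomially many sequences. Consider a count of transmissions, collisions, successes or arrivals with weights at most $w$. While $G\le\ell^3$, truncation at $w\ell^4$ changes its mean negligibly, so the additive error is at most $w\ell^7$. In particular, a node receives at most $4|I|/n+\ell^7$ packets in $I$.

We work on the event that all these bounds hold, and consider only epochs after $n^2$.

### B. *Weighted Contention*

A *weighting* gives each node a weight $w_v\in[0,\bar w]$, where $\bar w\le L^2$ and empty nodes have weight zero. A weight falls only at the node's own success, which is a *loss*. It rises only through arrivals, by at most one per packet, which is a *gain*. Besides weight one on all nonempty nodes, we use three weightings.

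- *Heavy:* weight one if at least two packets have arrived since the node was last empty.
- *Old:* weight one if the node has not been empty since a given epoch $s_0$.
- *Young:* weight $Q_v$ on nodes that are not old, used only while these queues are at most $L^2$.

Define

$$W_j=\sum_{\text{phase}\le j}w_v,\qquad Y_j=\sum_{\text{phase}\ge j}p_vw_v .$$

Let $E(I)$ be the loss in $I$ minus the gain at nodes that are empty or in phase 0.

Weight enters $W_j$ through successes from phases above $j$, and leaves it through collisions in phase $j$. At most $\ell^3/p_{J-1}=o(n/L)$ nonempty nodes are not deep. So C2 gives, for $1\le j<J$,

$$\Big|\Delta_IW_j-\sum_I(Y_{j+1}-cY_j)+E(I)\Big|\le\frac3\ell\sum_IY_j+\frac{|I|}L+\bar w\ell^8,\tag{6}$$

where $\Delta_I$ denotes the change over $I$. For the old weighting, the term $|I|/L$ is absent and $E\ge0$. For the heavy weighting, $E(I)\ge-|I|/L-\ell^7$, since a gain needs an arrival at a nonempty node or two arrivals at one node.

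**Lemma 1.** *If $s\le t\le s+H$, then $Y_J(s)\le2Y_J(t)+n^{-1/2}$.*

Proof: $Y_J$ decreases only when a deep node transmits, and its mean decrease per step is at most $p_JY_J$. Apply C2 from the epoch of $[s,t]$ at which $Y_J$ is largest. □

The next two lemmas are proved in the appendices. The first says that low contention in the deep phases limits the earlier ones.

**Lemma 2.** *(a) Take the heavy weighting with $r=\rho$, or the old weighting with $r=a^{1/4}$. If $Y_J\le8r^J$ on $[t-H',t]$, then $Y_1(t)\le8r$.*

*(b) Take the young weighting and a constant $\sigma>0$ that is small enough for $\lambda$ and $\eta$. Suppose that $Y_J\le\sigma$ on $[t-H',t]$, and that every subinterval $I$ satisfies*

$$E(I)\ge\frac\kappa2\sum_Ic-\sigma|I|-\ell^{12}.\tag{7}$$

*Then $Y_{j_0}(t)\le9\sigma$.*

The second says that weight released into a lightly used channel must be lost.

**Lemma 3.** *Let $\varepsilon\le10^{-4}$ be constant and put $\theta=\ell^3(2000\varepsilon)^{\lfloor J/2\rfloor}$. Suppose that over $[s,s+H)$ the sum of $c$ is at most $\varepsilon H$ and the loss is at most $dH$. Then at some epoch of $[s,s+H]$,*

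$$Y_J+p_JW_{J-1}\le500d+\bar w\theta .$$

### C. *Throughput from an Arbitrary State*

Call an epoch *bad* if $G-x_0>g$ or the heavy weighting has $Y_1>8\rho$. Let $\mathrm{bad}(I)$ count the bad epochs in $I$.

**Lemma 4.** *Every interval $I$ satisfies*

$$\sum_I((G-g')^+)^2\le Ca|I|+\ell^8\,\mathrm{bad}(I)+\ell^{10},\tag{8}$$

$$-\Delta_IQ\ge\frac\kappa2\sum_Ic-C_1a|I|-\ell^9\,\mathrm{bad}(I)-\ell^{11},\tag{9}$$

*where $C_1\ge1$. If the old weighting has $Y_1\le8a^{1/4}$ on $I$, then old nodes transmit at most $a^{1/9}|I|+\ell^{11}$ times in $I$.*

Proof: Write $x_0=h+u$, where $h$ comes from heavy nodes. A heavy node leaves phase 0 when it collides. Any other node in phase 0 holds one packet and leaves whenever it transmits. At an epoch that is not bad, the one-step changes therefore satisfy

$$\mathrm E\,\Delta h\le a\big(9\rho-h(1-e^{a-h})\big)\le-\frac{ag}4(h-g)\qquad\text{if }h\ge g,$$

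$$\mathrm E\,\Delta u\le a\big(\lambda(a+u+h+g)-u\big)\le a\big((h-g)^+-\kappa(u-3g/\kappa)\big).$$

Their second moments are at most $Ca^2(1+h^2)$ and $Ca^2(1+u^2)$. Put $\psi=((h-g)^+)^2$ and $\varphi=((u-3g/\kappa)^+)^2$. A second-order expansion gives, for small $a$,

$$\mathrm E\,\Delta\psi\le-\frac{ag}4\psi+Ca^2,\qquad\mathrm E\,\Delta\varphi\le\frac a\kappa\psi-\frac{a\kappa}2\varphi+Ca^2 .$$

Thus $\Phi=\varphi+8\psi/(\kappa g)$ has drift at most $-a\Phi/C+Ca^2$ at epochs that are not bad. Always $\Phi=O(\ell^6)$. Applying C2 to $\xi_t=\Phi(t+1)$ yields

$$\sum_I\Phi\le Ca|I|+\ell^7\,\mathrm{bad}(I)+\ell^9 .$$

At epochs that are not bad, $G\le g'+\sqrt\varphi+\sqrt\psi$. This proves (8).

Next, $cG\le2g'c+4((G-g')^+)^2$. The mean decrease of $Q$ in a step is at least $c-cG-\lambda(a+c)$. Hence (8) and C2 give (9).

For old nodes, repeat the calculation for $\psi$ with $a^{1/4}$ in place of $\rho$ and $6a^{1/8}$ in place of $g$. It gives $\sum_I\psi\le Ca^{7/8}|I|+\ell^9$. Their transmission probabilities sum to at most $8a^{1/4}+7a^{1/8}+a^{-1/8}\psi$, and C2 finishes the proof. □

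**Lemma 5.** *If $y(t)\le\rho^J$, then no epoch of $[t-H/2,t]$ is bad.*

Proof: By Lemma 1, $y\le3\rho^J$ on $[t-H,t]$. By Lemma 2(a), the heavy weighting has $Y_1\le8\rho$ on $[t-3H/4,t]$.

We first find $s\in[t-3H/4,t-H/2]$ with $G(s)-x_0(s)\le g/4$. If there is none, every transmission from a positive phase in this interval collides with probability at least $g/5$. In its first half, some phase $1\le i<J$ makes at least $gH/(50K)$ transmissions. By C2, a fraction at least $g/6$ of them collide. By C1, these packets transmit again within $\ell/p_{i+1}$ epochs.

Repeating this argument lengthens the half-interval by only $o(H)$, and brings at least $(g/6)^JH/(50K)$ packets into phase $J$. Each of them either stays there or transmits from there. Since $y\le3\rho^J$, there can be at most $40\rho^JH$ such packets. This is a contradiction, because $\rho<g/6$.

Now suppose that $\tau\le t$ is the first epoch after $s$ with $G-x_0>g$. By (8), every $I\subset[s,\tau)$ has $\sum_Ic\le|I|/4+\ell^{11}$. Also, at most $3g'^2|I|+\ell^{11}$ packets enter phase 1 in $I$, since their mean number per epoch is at most $G^2$. Define

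$$A_1=x_1(s)+4g'^2+2\ell^{-2},\qquad A_i=x_i(s)+A_{i-1}/2+2\ell^{-2}.$$

We claim that $x_i\le A_i$ on $[s,\tau]$ for $1\le i<J$, by induction on $i$. During an excursion of $x_i$ above $A_i-\ell^{-2}$, the preceding bounds and C2 show that entries to phase $i$ exceed exits by at most $\ell^{12}$. So $x_i$ rises by at most $q\ell^{12}\le\ell^{-2}$, which proves the claim. Summing gives $G(\tau)-x_0(\tau)\le g/2+8g'^2+o(1)<g$, a contradiction. □

Call an epoch *exceptional* if $c\ge\ell^{-10}$ and $y>\rho^J/5$. By Lemma 5, bad epochs are exceptional.

**Lemma 6.** *If $|I|\ge1/p_K$, then at most $|I|/\ell^{11}$ epochs of $I$ are exceptional. Consequently,*

$$-\Delta_IQ\ge\frac\kappa2\sum_Ic-2C_1a|I|.\tag{10}$$

Proof: Put $z_i=\ell^{22(K-i)}/L$. Then $x_K\le z_K$, and

$$z_J\le(L^2/q)^{22/75}/L<\rho^J/(5K).$$

At an exceptional epoch, some $i\in[J,K)$ therefore has $x_i>z_i$ and $x_{i+1}\le z_{i+1}$. Let $m_i$ count the exceptional epochs with this property. At least $m_iz_i\ell^{-10}/3-\ell^7$ packets enter phase $i+1$ at those epochs.

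Cap the population of phase $i+1$ at $z_{i+1}/p_{i+1}+\ell^4$. All these entries increase the capped count. That count can decrease only when $x_{i+1}\le2z_{i+1}$. Hence the number of these entries is at most $3z_{i+1}|I|+2z_{i+1}/p_{i+1}+\ell^8$. It follows that $m_i\le20|I|/\ell^{12}$. Sum over $i$ and use (9). □

## V. RECOVERY AND MEAN DELAY

Put $\varepsilon=1000C_1a/\kappa$, and take $\theta$ as in Lemma 3. Let $T_1$ be a multiple of $4H$ between $\ell/p_K$ and $2\ell/p_K$. Divide $[2n^2,T/2]$ into blocks of length $T_1$, ignoring a remainder. A block is *slack* if its average of $c$ is at most $\varepsilon/100$.

By (10), the backlog falls at rate at least $3C_1a$ in a block that is not slack. It rises at rate at most $2C_1a$ over the rest of the run after the last block. Thus either

$$Q(T)\le Q(0)-n^4,\tag{11}$$

or there is a slack block. Suppose that there is one, and let $s_0$ be its first epoch. Old and young nodes are defined from $s_0$. Throughout the block, young queues are at most $\ell^8L$.

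### A. *Reaching Low Contention*

**Lemma 7.** *The slack block contains an epoch $t_0$ with the following properties. The old weighting has $Y_J\le a^{J/4}$ from $t_0-H$ onward. On $[t_0-H,t_0]$, we have $y\le\rho^J$, and the young weighting has $Y_J\le5000\varepsilon$. Finally, $y(t_0)\le\rho^J/2$.*

Proof: Let $m$ be the number of old nodes, which never increases. The first quarter of the block contains at least $T_1/(5H)$ disjoint windows of length $H$ in which $\sum c\le\varepsilon H$. In each of them, Lemma 3 gives

$$p_Km_{\rm end}\le500(m_{\rm start}-m_{\rm end})/H+\theta .$$

As long as $p_Km>2\theta$, each such window divides $m$ by at least $1+p_KH/1000$. Since $p_KT_1\ge\ell$, we have $p_Km\le2\theta$ after the first quarter. From then on $m=o(n)$, and the old weighting has $Y_J\le2\theta L^2/q\le a^{J/4}$.

Call a node in a deep phase $i$ *recent* if it transmitted during the last $1/(1000p_i)$ epochs. Let $N_i$ be the population of phase $i$. Each collision that puts a node in phase $i$ is followed by a transmission from that phase, unless the block ends first. So the block has at most $n+2p_i\sum_tN_i(t)+\ell^7$ such collisions. Summing over $i$, the average number of recent nodes in the block is at most $n/400$.

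By Markov's inequality and Lemma 6, we can choose $t_0$ in the third quarter such that:

- at most $n/4$ nodes are recent at $t_0$;
- the average $\bar c$ of $c$ over $[t_0,t_0+H)$ is at most $\varepsilon$;
- this window has at most $H/\ell^{10}$ exceptional epochs.

The young loss in the window is at most $2\bar cH+\ell^7$. Lemmas 3 and 1 give, for the young weighting,

$$Y_J(t_0)\le2000\bar c+\ell^{-9}.\tag{12}$$

We show that $\bar c\ge\ell^{-9}$. At $t_0$, either $n/3$ nodes are empty, or $n/3$ nodes are young, deep and not recent.

In the first case, $n/4$ nodes stay empty throughout the window, because $\ell H=o(n)$. Arrivals at empty nodes then cause $\Omega(H)$ transmissions. By C1 and C2, $\bar c\ge\ell^{-6}$.

In the second case, each of these nodes still holds all its arrivals of the last $1/(1000p_v)$ epochs. Thus $Q_v\ge\max\{1,\ a\lambda/(2000np_v)-\ell^7\}$, which implies $p_vQ_v\ge1/(n\ell^8)$. Now (12) gives $\bar c\ge\ell^{-9}$.

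Hence more than $H/\ell^{10}$ epochs of the window have $c\ge\ell^{-10}$. One of them is not exceptional, and so has $y\le\rho^J/5$. Lemma 1 and (12) give the remaining assertions. □

### B. *Service at Low Contention*

Below, $\sigma$ and $\delta$ range over a fixed number of constants that tend to zero with $a$. Say that $P(\sigma)$ holds at an epoch if $y\le\rho^J$, all young queues are at most $L^2$, and the young weighting has $Y_J\le\sigma$. Call an interval *$\delta$-quiet* if each of its subintervals satisfies

$$\sum_Ic\le\delta|I|/2+n^{3\eta/2}.\tag{13}$$

**Lemma 8.** *Suppose that $P(\sigma)$ holds on $[s,t]$, where $s\ge t_0-H$. Suppose also that either $\sigma\ge a^{1/10}$, or $\sigma=C_1a$ and there are no old nodes. Then $[s+H/4,t]$ is $(50\sigma/\kappa)$-quiet.*

Proof: By Lemma 5, $[s,t]$ has no bad epochs. Lemmas 7, 2(a) and 4 bound the transmissions of old nodes after $s+H'$. Subtracting these from (9) gives (7) for the young weighting. By Lemma 2(b), $Y_{j_0}\le9\sigma$ after $s+2H'$.

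Since $W_{j_0-1}\le L^2\ell^3/p_{j_0}=n^{\eta+o(1)}$, its inflow and outflow satisfy $E(I)\le11\sigma|I|+n^{\eta+o(1)}$. Comparison with (7) gives (13). □

**Lemma 9.** *Let $[s,t)$ be $\delta$-quiet and put $\zeta=\delta^{(1-4\eta)K}$.*

*(a) At most $\zeta\max\{|I|,H\}$ packets enter phase $J$ during any $I\subset[s+H/8,t)$.*

*(b) No packet is HOL for more than $4\ell^2/p_K$ epochs of $[s,t)$. A node that completes $k$ packets during $I\subset[s,t)$ is nonempty for at most $k\zeta n+\ell^5/p_K$ epochs of $I$.*

Proof: Put $j_1=3j_0$. For $i\ge j_1$, the value of $x_i$ changes by at most $n^{-\eta+o(1)}$ over $n^{2\eta}$ epochs. Cut an interval $I$ of length at least $\sqrt n$ into pieces of that length, and apply (13) and C2. The number of collisions in phase $i$ is then at most $\delta$ times the number of transmissions in phase $i$, plus $n^{-\eta/2}|I|$.

Every transmission in phase $i<K$ follows a collision in phase $i-1$ by at most $\ell/p_i$ epochs. Iterate from $J-1$ down to $j_1$, extending $I$ backward by a total of $o(H)$. The number of entries to phase $J$ is at most $2(\delta^{J-j_1}\ell^4+2n^{-\eta/2})\max\{|I|,H\}$. This proves (a).

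For (b), fix $s$, and let $\tau$ be the first epoch for which $[s,\tau]$ is not $\delta$-quiet. This is a stopping time. Suppose that node $v$ is in phase $i\ge j_1$ at epoch $u$. Until its next transmission, the network evolves as if $v$ were silent. In that evolution, the probability that the transmission precedes $\tau$ and collides is at most

$$\mathrm E\sum_{k\ge0}p_i(1-p_i)^kc(u+k)\mathbf 1_{\{u+k<\tau\}}\le\frac\delta2+p_in^{3\eta/2}\le\delta,$$

by summation by parts and (13).

Let $R$ count a packet's collisions in phases at least $j_1$ during $[s,\tau)$. Given the past, $\Pr\{R\ge k\}\le\delta^k$. We add to our event that $R<\ell$ for all packets and all $s$. With C1, this proves the first assertion.

A packet that becomes HOL after $s$ remains so, before $\tau$, for at most $2\ell(1+R)/p_{\min(j_1+R,K)}$ epochs. The conditional mean of this bound is

$$O(\ell K\delta^{K-j_1}/p_K)\le\zeta n/2,$$

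since $1/p_K=nL/a$ and $L\le\delta^{-\eta K/2}$. Apply C2 to these bounds along the successive packets of $v$, with $b=4\ell^2/p_K$. The packets at the two ends of $I$ are covered by the first assertion. □

### C. *Persistence of Low Contention*

Put $\sigma_k=2^ka^{1/10}$ and $k_*=\lceil301/\kappa\rceil$.

**Lemma 10.** *$P(\sigma_{k_*})$ holds on $[t_0,T]$. After epoch $t_0+n^2$, the young weighting has $Y_J=o(1)$.*

Proof: Call the HOL packets that are deep at $t_0$ *residual*. Let $z(t)$ be the sum of the transmission probabilities of those that remain. It never increases, and it is at most $\rho^J/2$. Start a counter $U$ at $\sigma_0/2$. Add $p_v$ to it whenever a packet arrives at a node $v$ holding a residual packet. By Lemma 7, such nodes contribute at most $U-\sigma_0/4$ to the young $Y_J$.

Let $\tau$ be the first epoch after $t_0$ at which $y>\rho^J$, a young queue exceeds $L^2$, the young $Y_J$ exceeds $U$, or $U>\sigma_{k_*}$. Suppose that $\tau\le T$. By Lemma 8, $[t_0-H/2,\tau)$ is $\delta$-quiet with $\delta=50\sigma_{k_*}/\kappa$.

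Consider $d$ consecutive epochs of $[t_0,\tau)$ in which a young node is nonempty, starting at $t_0$ or at the beginning of its busy period. It completes at most $\ell^8L+4d/n+\ell^7$ packets in them. Lemma 9(b) gives $d\le\ell^6/p_K$. So young queues at $\tau$ are below $L^2$.

A non-residual packet in a deep phase $i$ entered phase $J$ after $t_0$, and within the last $\ell^3/p_i$ epochs. By Lemma 9(a), there are at most $\zeta\ell^3/p_i$ such packets. Altogether they contribute at most $K\zeta\ell^3\le\rho^J/2$ to $y$, and at most $L^2K\zeta\ell^3=o(1)$ to the young $Y_J$. The only remaining possibility is $U(\tau)>\sigma_{k_*}$.

At most $n$ residual packets succeed, at conditional rate at least $(1-c)z$. Since $z$ is monotone, summation by parts and (13) give

$$\sum_{[t_0,\tau)}z\le3n.\tag{14}$$

Let $\tau_k$ be the first epoch with $U>\sigma_k$. Then $P(\sigma_k)$ holds on $[t_0-H,\tau_k)$, so Lemma 8 applies with $\sigma_k$. For $1\le k\le k_*$, the counter rises by $\sigma_k/2-o(1)$ over $I_k=[\tau_{k-1},\tau_k)$. Its mean increments there sum to at most

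$$\frac1n\sum_{I_k}(a+c)z\le\frac{26\sigma_k}{\kappa n}\sum_{I_k}z+o(1).$$

By C2, $\sum_{I_k}z\ge\kappa n/100$. Summing over $k$ contradicts (14).

Thus $\tau>T$, and the bounds above hold at every epoch. By Lemma 9(b), no residual packet remains after $t_0+n^2$, which gives the last assertion. □

### D. *Proof of Theorem 2*

Suppose that there is a slack block. By Lemmas 8–10, a node that stays nonempty during $T/10$ consecutive epochs after $t_0$ completes at least $10T/n$ packets. It receives at most $5T/n$ packets in the whole run. At epoch $T$, each queue is therefore either at most $L^2$ or at least $5n^4$ below its initial length.

If $Q(0)>n^3$, some initial queue exceeds $n^2$, and it follows that $Q(T)\le Q(0)-1$. The same conclusion holds under (11).

If $Q(0)\le n^3$, then (11) is impossible, and no old node survives to epoch $0.6T$. Thus $Q(T)\le nL^2\le n^3$. By Lemma 10, $P(C_1a)$ holds on $[0.6T,T]$. Lemma 8 now makes $[0.7T,T]$ $\delta$-quiet with $\delta=50C_1a/\kappa$. With the corresponding $\zeta$, Lemma 9(b) shows that each node is nonempty for at most $6\zeta T$ of these epochs. The average backlog over them is at most

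$$20\zeta L^2n\le n\,a^{(1-5\eta)K}.\tag{15}$$

It remains to account for the failure probability $\pi_n$ of our event. In every case the backlog grows by at most $n^7$ during the run. For $S=(Q-n^3)^+$ we obtain

$$\mathrm E[S(T)^2]-S(0)^2\le-S(0)/2+\pi_nn^{14}.$$

The set $\{S=0\}$ is finite. The empty state is accessible from every state and has a self-loop. Apply Foster's criterion to the $T$-step chain, together with the rule that a drift bound $-f+b$ implies a stationary mean of $f$ at most $b$ [12]. The chain is positive recurrent, and in stationarity $\mathrm E\,S\le2\pi_nn^{14}$.

Start the run in stationarity. The cases $S(0)>0$ and failure contribute at most $\mathrm E\,S+2n^7(\mathrm E\,S+\pi_n)=o(1)$ to the mean backlog. So $\bar Q$ is at most the right side of (15) plus $o(1)$. Since $K\ge\ln n/\ln(1/q)$, (1) proves the theorem. □

## VI. OPTIMAL RETRANSMISSION FACTOR

**Theorem 3.** *Fix $\lambda\in(0,1)$ and $\eta\in(0,1)$. Let $a$ be small enough for $\lambda$ and $\eta$, let $\nu=a$, and let $n$ be large. For every $q$ in the range (5),*

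$$n^{1-(1+\eta)\ln(1/a)/\ln(1/q)}\le\inf_KD\le n^{1-(1-\eta)\ln(1/a)/\ln(1/q)}.\tag{16}$$

*With $A=A(\lambda)$ from Theorem 1, the optimum over all parameters satisfies*

$$n^{1-3A\ln(1/a)/\ln\ln n}\le\inf_{q,K}D\le n^{1-\ln(1/a)/(160\ln\ln n)}.\tag{17}$$

*Every pair $(q,K)$ that meets the upper bound in (17) has $(\ln n)^{-170}\le q\le(\ln n)^{-1/(2A)}$.*

Proof: For small $a$, (16) follows from (3) and Theorem 2. Taking $q=(\ln n)^{-150}$ in Theorem 2, with its parameter $\eta$ equal to $1/100$, gives the upper bound in (17).

If $q\ge(\ln n)^{-1/(2A)}$, then (2) gives $D\ge n\exp(-O(\sqrt{\ln n}))$, which exceeds that upper bound. For smaller $q$, (3) gives the lower bound in (17). If $q<(\ln n)^{-170}$, the right side of (3) also exceeds the upper bound. □

By (2), no fixed retransmission factor keeps the mean delay bounded as $n$ grows, whatever the cutoff. With memoryless sensing, the bounded delay region of [3] therefore does not give a stationary delay that is uniform in $n$. By (17), tuning both parameters does improve on linear delay, but only by the factor $n^{\Theta(\ln(1/a)/\ln\ln n)}$.

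## VII. CONCLUSION

For memoryless sensing and sufficiently short propagation delay, the best mean delay of *K*-Exponential Backoff is $n^{1-\Theta(\ln(1/a)/\ln\ln n)}$ at every input rate below one. It requires a retransmission factor that is a negative power of $\ln n$. The results are asymptotic, and the construction needs a very large $n$. The exact constant in (17) remains open. So does the upper bound for a given $a$ at all rates up to the maximum throughput of [1].

## APPENDIX I. PROOF OF LEMMA 2

In case (a), put $\kappa_0=\sigma=0$ and $b=8r$. In case (b), put $\kappa_0=\kappa/2$, $r=4\sigma/\kappa$ and $b=2\bar w\ell^3$. In both cases $\sigma=r\kappa_0/2$. Let $r_j=r(2-j/J)$, and define on $[t-H',t]$ the barrier

$$B_1(s)=\max\{b,\ ne^{-(s-t+H')p_{J-1}/\ell}\},\qquad B_{j+1}=r_j(B_j+\kappa_0)-\sigma .$$

By induction,

$$rB_j+\sigma\le B_{j+1}\le B_j,\qquad B_j\le(2r)^{j-1}B_1+8\sigma .$$

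Hence $Y_J\le B_J$ throughout. Also $\bar wp_j\le B_j/\ell^{70}$, and $1/L\le B_j/\ell^{70}$ except for the old weighting, which has no gains.

We have $B_1(t)=b$. In case (b), $B_{j_0}(t)\le9\sigma$ provided that $(2r)^\eta<\rho^7$. So it suffices to prove that $Y_j\le B_j$ for $1\le j<J$.

Suppose that the first violation occurs at epoch $u$, and take the least $j$ violated there. Since $Y_j\le\bar w\ell^3$, there is no violation in the first $1/p_{J-1}$ epochs, and in case (b) we have $j\ge2$. Let $I$ consist of the $\lceil1/(\ell^6p_j)\rceil$ epochs before $u$. Over $I$, each $B_i$ changes by a factor $1+O(p_j|I|/\ell)$. From now on, $B_i$ denotes its value at $u$.

Entries to phase $j$ during $I$ add at most $p_j(3B_{j-1}|I|+\bar w\ell^7)$ to $Y_j$ if $j\ge2$, and at most $p_1\ell^4|I|$ if $j=1$. Gains add at most $4\ell^3|I|/n+p_j\ell^7=O(B_j/\ell^8)$ to $Y_j$ or $Y_{j+1}$. As $Y_j(u)>B_j$, it follows that

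$$Y_j=(1+O(1/\ell))B_j\quad\text{throughout }I.$$

The barriers at the earlier phases give, on $I$ and at $u$,

$$W_{j-1}\le\frac{\bar w\ell^3}a+2\sum_{1\le i<j}\frac{B_i}{p_i}=O(B_j|I|/\ell).\tag{18}$$

Let $\bar c$ be the average of $c$ on $I$, and write $E(I)/|I|=\kappa_0\bar c-\sigma+z$. The bounds on $E$ give $z\ge-O(B_j/\ell)$. For $j\ge2$, (6) at index $j-1$ and (18) yield

$$r_{j-1}(B_{j-1}+\kappa_0)=B_j+\sigma\le\bar c(B_{j-1}+\kappa_0)+z+O(B_j/\ell).$$

Multiplying by $(B_j+\kappa_0)/(B_{j-1}+\kappa_0)\le1$ gives

$$r_{j-1}(B_j+\kappa_0)\le\bar c(B_j+\kappa_0)+z+O(B_j/\ell).\tag{19}$$

This also holds for $j=1$, since then $\bar c\ge1-e^{-7r}\ge r_0$. Substituting (19) into (6) at index $j$, we obtain

$$\frac{\Delta_IW_j}{|I|}\le(r_j-r_{j-1})(B_j+\kappa_0)+O(B_j/\ell)\le-\frac{rB_j}{2J},$$

because $J=o(\ell)$.

Finally, $Y_j=p_j(W_j-W_{j-1})+Y_{j+1}$. The last term rises by at most $p_{j+1}(3B_j|I|+\bar w\ell^7)+O(B_j/\ell^8)$. With (18), this gives

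$$\Delta_IY_j\le-\frac{r}{3J}\,p_jB_j|I|.$$

The barrier falls by only $O(p_jB_j|I|/\ell)$ over $I$, so $Y_j$ cannot have crossed it. This is a contradiction. □

## APPENDIX II. PROOF OF LEMMA 3

Suppose that $Y_J+p_JW_{J-1}\ge Z$ throughout $[s,s+H]$, where $Z>500d+\bar w\theta$. For each step, let $f=c/\varepsilon+500\,(\text{loss})/Z$. Its sum over the window is at most $2H$.

As in the rising sun lemma, choose $t\in[s,s+H]$ to minimize $\sum_{[s,t)}(f-5)$. Then $t-s\ge3H/5$. For every $\tau\le t-s$, the last $\tau$ epochs before $t$ satisfy

$$\sum c\le5\varepsilon\tau,\qquad\text{loss}\le Z\tau/100.\tag{20}$$

Put $R=1/(2000\varepsilon)$, $Z_j=ZR^{J-j}$ and $\tau_j=20R/p_j$. We prove by downward induction, for $J>j\ge J-\lfloor J/2\rfloor$, that

$$p_jW_j\ge Z_j\quad\text{on }[t-\tau_j/2,t].$$

By the assumption or the previous step, $Y_{j+1}+p_{j+1}W_j\ge Z_{j+1}$ on $[t-\tau_j,t]$. Let $m=Z_j/p_j=Z_{j+1}\tau_j/20$.

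While $W_j<2m$, we have $Y_{j+1}\ge Z_{j+1}-2qZ_j\ge Z_{j+1}/2$. The mean inflow to $W_j$ is then at least $(1-c)Z_{j+1}/2$, and the mean outflow through collisions is at most $2cZ_j$. On any subinterval $I$ where $W_j<2m$, C2 and (20) therefore give

$$\Delta_IW_j\ge\frac{Z_{j+1}}4(|I|-5\varepsilon\tau_j)-20\varepsilon Z_j\tau_j-\frac{Z\tau_j}{100}-2\bar w\ell^7\ge\frac{Z_{j+1}|I|}4-0.8m .$$

Here we used $\tau_j\ge n^{1/2-o(1)}$, $Z\ge n^{-o(1)}$ and $\bar w=n^{o(1)}$.

Take $t'\in[t-\tau_j/2,t]$. If $W_j<2m$ on all of $[t-\tau_j,t']$, then $W_j(t')\ge2.5m-0.8m$. Otherwise, start from the last epoch at which $W_j\ge2m$. One step lowers $W_j$ by only $o(m)$, so $W_j(t')\ge1.2m-o(m)$. In both cases $W_j(t')\ge m$, which completes the induction.

At the last index, $ZR^{\lfloor J/2\rfloor}\le p_jW_j\le\bar wG\le\bar w\ell^3$. This contradicts $Z>\bar w\theta$. □
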